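# Tight Bounds for the Known Sample Attack on Orthogonally Perturbed Bounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Giannella and Kargupta attack a secret orthogonal transformation of $n$-dimensional data by matching principal axes with those of an independent sample, then running an energy test on all $2^n$ choices of signs. We determine how far this attack can be improved. Suppose that records lie in the unit ball, the covariance eigenvalues are at least $\gamma$ apart, and the distribution has energy distance at least $\delta$ from each of its reflections in the principal axes. In the worst case, every attack with failure probability $\beta\le1/8$ needs $\Omega(\log(1/\beta)/(\gamma\delta)^2)$ released records and as many known samples. This holds throughout the feasible range of $\gamma$ and $\delta$, up to constant factors. We give an attack that matches the bound up to a constant independent of $n$. For fixed $\beta$, it uses $O(n^2)$ real arithmetic operations per record, so the exponential search disappears. Finally, if learning parity with noise is hard, no polynomial time attack has such a guarantee with total variation in place of energy distance.

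## 1 Introduction

A data owner who releases an orthogonal transformation of her records allows any Euclidean distance-based mining algorithm to run without loss of accuracy [2]. Liu, Giannella and Kargupta [1] showed that this may give little privacy against an attacker holding an independent sample from the same population. Principal component analysis (PCA) determines the transformation up to one sign per axis. Their attacker chooses the signs by applying the energy two-sample test [3] to every candidate.

With $m$ released records and $p$ known samples, that attack costs $O(2^n(m+p)^2)$. It took about 35 hours in dimension 12, and its success was studied only by experiment. Its authors identified two obstacles: nearly equal eigenvalues, and invariance of the distribution under a change of signs. They did not determine how much data these obstacles cost, or whether the search is needed. Orienting each axis by its mean or skewness is not a general substitute, since marginals can be symmetric when the joint distribution is not.

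We measure the first obstacle by the eigenvalue gap $\gamma$. We measure the second by a margin $\delta$ in the energy distance, the quantity that the test estimates. For records in the unit ball, $O(\gamma^{-2})$ records locate the axes to constant accuracy. If the axes were known exactly, $O(\delta^{-1})$ records would determine the signs. One might expect the sum of these to suffice. We show that the worst-case requirement is instead

$$\min(m,p)=\Theta\!\left(\frac{\log(1/\beta)}{\gamma^2\delta^2}\right)$$

for failure probability $\beta\le 1/8$, whenever $\gamma$ and $\delta$ are a constant factor below their largest possible values. The lower bound applies to attackers with unlimited computation. For fixed $\beta$, the matching attack costs no more, up to a constant, than computing the two covariance matrices.

Section 2 sets out the model and the properties of energy distance that we need. Section 3 proves the lower bound, and Section 4 gives the matching attack. Section 5 shows, under a cryptographic assumption, that asymmetry in total variation does not suffice for an efficient attack. Section 6 discusses related work and Section 7 concludes.

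## 2 Orthogonal Transformations and Mirror Images

Vectors are columns, $B'$ is the transpose of $B$, and $n\ge2$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\mathbb O_n$ be the set of orthogonal matrices and $\mathbb I_n$ the set of diagonal matrices with diagonal entries $\pm1$. An *eigenvector matrix* has unit eigenvectors as columns, in decreasing order of eigenvalue. Two matrices are *aligned* if corresponding columns have nonnegative inner product.

### 2.1 Prior Knowledge

The private $n\times m$ dataset $X$ and the attacker's $n\times p$ sample $S$ have independent columns, each distributed as a random vector $V$ with $\|V\|\le1$. The attacker sees $S$ and $Y=MX$, where $M\in\mathbb O_n$ is secret. As in [1], she achieves an *$\epsilon$-privacy breach* if she outputs an index $j$ and a vector $\hat x$ with $\|\hat x-x_j\|\le\epsilon\|x_j\|$.

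Let $V$ have covariance $\Sigma=Z\Lambda Z'$, with eigenvalues $\lambda_1>\dots>\lambda_n$. The *gap* of $V$ is $\min_i(\lambda_i-\lambda_{i+1})$. Its *mirrors* are the matrices $ZDZ'$ with $D\in\mathbb I_n\setminus\{I\}$. The energy distance between the laws of bounded random vectors $P,Q$ is

$$\mathcal E(P,Q)=2\mathbb E\|P_1-Q_1\|-\mathbb E\|P_1-P_2\|-\mathbb E\|Q_1-Q_2\|,$$

where all four copies are independent. The *margin* of $V$ is the minimum of $\mathcal E(V,HV)$ over its mirrors $H$. Let $\mathcal V(n,\gamma,\delta)$ be the class of $V$ in the unit ball with gap at least $\gamma$ and margin at least $\delta$. This class is closed under orthogonal maps.

### 2.2 Energy Distance Preliminaries

A *feature* is a pair $f=(\omega,A)$ with $\omega\in\mathbb R^n$ and $A\subseteq\{1,\dots,n\}$. Define

$$\psi_f(x)=\prod_{i\in A}\sin(\omega_ix_i)\prod_{i\notin A}\cos(\omega_ix_i),\qquad \chi_A(D)=\prod_{i\in A}D_{ii}.$$

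For $D\in\mathbb I_n$ we have

$$\psi_f(Dx)=\chi_A(D)\psi_f(x),\qquad \sum_A\psi_{\omega,A}(x)\psi_{\omega,A}(y)=\prod_i\cos(\omega_i(x_i-y_i)).\tag{1}$$

Write $\omega=r\vartheta$ with $r>0$, and let $d\vartheta$ be uniform probability on the unit sphere. Put $\kappa=2/(\pi\mathbb E|\vartheta_1|)$. For a standard Gaussian vector $g$ we have $\mathbb E|\vartheta_1|=\mathbb E|g_1|/\mathbb E\|g\|\ge\sqrt{2/(\pi n)}$, so $\kappa\le\sqrt n$. Let $\mu$ be the product of $\kappa r^{-2}\,dr\,d\vartheta$ and counting measure on the sets $A$.

The next lemma is the usual Fourier formula for energy distance [4], split according to $A$.

**Lemma 1.** *We have*

$$\int(\psi_f(x)-\psi_f(y))^2d\mu=2\|x-y\|,\qquad \mathcal E(P,Q)=\int(\mathbb E\psi_f(P)-\mathbb E\psi_f(Q))^2d\mu.$$

*Hence $\sqrt{\mathcal E}$ obeys the triangle inequality, and $\mathcal E(P,Q)\le2\mathbb E\|P-Q\|$ under any coupling.*

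*Proof.* Put $z=x-y$. By (1), summing the first integrand over $A$ gives $2-2\prod_i\cos(\omega_iz_i)$. This is the average of $2-2\cos(\omega'z)$ over sign changes of the coordinates of $\omega$, which preserve the measure. The first identity now follows from $\int_0^\infty(1-\cos ru)r^{-2}dr=\pi|u|/2$.

Thus $\Phi(x)=\psi_\cdot(x)-\psi_\cdot(0)$ lies in $L^2(\mu)$, and

$$\langle\Phi(x),\Phi(y)\rangle=\|x\|+\|y\|-\|x-y\|.\tag{2}$$

Expanding $\|\mathbb E\Phi(P)-\mathbb E\Phi(Q)\|^2$ gives the second identity. Jensen's inequality gives the coupling bound. ∎

The class $\mathcal V(n,\gamma,\delta)$ is empty unless

$$\gamma\le4/n^2\quad\text{and}\quad\delta\le4/\sqrt n.\tag{3}$$

Indeed, $\gamma n(n-1)/2\le\operatorname{tr}\Sigma\le1$. Also, some coordinate of $U=Z'V$ has $\mathbb E|U_i|\le1/\sqrt n$, and reversing it gives energy distance at most $4\mathbb E|U_i|$.

**Lemma 2.** *If $\Pr(P=x)\ge\alpha>0$ and $\|Q-x\|\ge d>0$ almost surely, then $\mathcal E(P,Q)\ge\alpha^3d/4$.*

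*Proof.* Take a vector $w$ of length $r=\alpha d$ and let $g=\Phi(x)-\frac12\Phi(x+w)-\frac12\Phi(x-w)$. By (2), $\|g\|^2=r$, and $\langle\Phi(y),g\rangle$ equals a constant plus

$$\varphi(y)=\tfrac12\|y-x-w\|+\tfrac12\|y-x+w\|-\|y-x\|.$$

We have $\varphi\ge0$ and $\varphi(x)=r$. If $\|y-x\|\ge d$, then $\varphi(y)\le\sqrt{\|y-x\|^2+r^2}-\|y-x\|\le r^2/(2d)$. By Cauchy–Schwarz,

$$\sqrt{r\,\mathcal E(P,Q)}\ge\mathbb E\varphi(P)-\mathbb E\varphi(Q)\ge\alpha^2d/2.\qquad∎$$

## 3 A Lower Bound for Every Known Sample Attack

Throughout this section,

$$0<\gamma\le\frac1{32n^2},\qquad 0<\delta\le\frac{2^{-15}}{\sqrt n}.\tag{4}$$

By (3), this is the whole feasible range up to constant factors.

### 3.1 A Hard Distribution

We start with clusters that are symmetric under $F=\operatorname{diag}(-1,1,\dots,1)$ and change their weights by about $\gamma\delta$. This tilts the principal axes by about $\delta$. Reflection in a tilted axis moves the clusters off one another, which creates the margin. Reflection by $F$ changes only the weights, so it remains hard to detect.

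**Lemma 3.** *Under (4), there is a $V\in\mathcal V(n,\gamma,\delta)$ with a density such that $|V_1|>\|V\|/3$ always, and the Kullback–Leibler divergence satisfies $\mathrm{KL}(V\,\|\,FV)\le C_0(\gamma\delta)^2$ for an absolute constant $C_0$.*

*Proof.* Set

$$a=\tfrac13,\quad b=\sqrt{a^2-\gamma},\quad h=\frac1{4\sqrt n},\quad\theta=2^{12}\delta,\quad t=\frac{\gamma\tan2\theta}{2ab}.$$

Then $b>0.32$, $\theta\le\min(h,0.1)$, and $t\le10\gamma\theta<1/2$. Give $(\xi,\zeta)\in\{\pm1\}^2$ probability $(1+t\xi\zeta)/4$. Independently, let $\eta\in\{0,1\}$ and $\sigma_3,\dots,\sigma_n\in\{\pm1\}$ be independent and uniform. Define

$$V^0_1=a\xi,\qquad V^0_2=b(1+\zeta),\qquad V^0_i=h+\eta\sigma_i\sqrt{2(n-i)\gamma}\quad(i\ge3).$$

For $i\ge3$ we have $0\le V_i^0\le2h$. Hence $\|V^0\|^2\le5/9+1/4<0.81$.

*Gap.* The covariance is block diagonal. Its first block is

$$\frac{a^2+b^2}{2}I_2+\frac{\gamma}{2\cos2\theta}\begin{pmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{pmatrix}.$$

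The axes of this block are the coordinate axes rotated by $\theta$. Its eigenvalues differ by at least $\gamma$ and exceed $1/9-2\gamma$. The rest of the covariance is diagonal with entries $(n-i)\gamma$. Since $n\gamma\le1/64$, the gap is at least $\gamma$.

*Margin.* The point $x=(a,2b,h,\dots,h)'$ has probability at least $1/8$. We claim that $\|HV^0-x\|=\|V^0-Hx\|\ge\theta$ for every mirror $H$.

If $H$ reverses an axis $i\ge3$, then $(Hx)_i=-h$ while $V_i^0\ge0$, and the claim holds. Otherwise $H$ acts on the first two coordinates as $-I$, $-JF$ or $JF$, where $J$ is rotation by $2\theta$. This rotation moves $(-a,2b)$ by $2\sqrt{a^2+4b^2}\sin\theta$, which lies in $[\theta,0.15]$.

In the cases $-I$ and $-JF$, we have $(Hx)_2<-0.4$ while $V_2^0\ge0$. In the case $JF$, the planar part of $Hx$ is at least $\theta$ from $(-a,2b)$. It is at least $2b-0.15>\theta$ from the other three values of $(V_1^0,V_2^0)$. This proves the claim, and Lemma 2 gives margin at least $\theta/2048=2\delta$.

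*Density.* Obtain $V$ by adding to $V^0$ independent noise, uniform on the ball of radius $\delta/8$. The covariance changes by a multiple of $I$, so the gap and mirrors are unchanged. Each expected distance in the definition of $\mathcal E$ changes by at most $\delta/4$, so the margin is at least $\delta$. Moreover, $\|V\|<0.91$ and $|V_1|>0.33$.

*Divergence.* The law of $FV$ comes from the same construction with $-t$ in place of $t$. By data processing, $\mathrm{KL}(V\,\|\,FV)\le t\ln\frac{1+t}{1-t}\le3t^2$. ∎

### 3.2 Probability of Privacy Breach

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Assume (4) and $0<\beta\le1/8$. Suppose an attack achieves a $1/3$-privacy breach with probability at least $1-\beta$, for every $M\in\mathbb O_n$ and every $V\in\mathcal V(n,\gamma,\delta)$ with a density. Then*

$$\min(m,p)\ge\frac{c\ln(1/\beta)}{\gamma^2\delta^2}.$$

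*The bound on $m$ holds even if the attacker is told the law of $V$.*

*Proof.* Take $V$ from Lemma 3. Consider three choices of distribution and secret matrix: $(V,I)$, $(V,F)$ and $(FV,F)$. In the first, $x_j=y_j$. In the other two, $x_j=Fy_j$.

Let $B$ be the event that the output satisfies $\|\hat x-y_j\|\le\|y_j\|/3$. It depends only on the attacker's input and random choices. In the first case, $B$ is the event of a breach. In the other two, $B$ excludes a breach, because $\|y_j-Fy_j\|>2\|y_j\|/3$.

The first two cases give $S$ the same law, so the divergence between the attacker's inputs is at most $mC_0(\gamma\delta)^2$. These cases also share the same $V$. The first and third give $Y$ the same law, so their divergence is at most $pC_0(\gamma\delta)^2$.

The Bretagnolle–Huber inequality [5, Ch. 2] states that $\Pr_0(B^c)+\Pr_1(B)\ge\frac12\exp(-\mathrm{KL}(\Pr_0\|\Pr_1))$. Applying it to both pairs gives

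$$C_0(\gamma\delta)^2\min(m,p)\ge\ln\frac1{4\beta}\ge\frac13\ln\frac1\beta.\qquad∎$$

The difficulty comes from having to estimate the axes. By Lemma 1, the expected energy distance between $V$ and the empirical law of $N$ samples is at most $2/N$. So if the exact axes of both $V$ and $MV$ were supplied, minimizing empirical energy distance over all signs would succeed with constant probability from $O(1/\delta)$ records.

## 4 An Attack That Meets the Bound

If $W$ is an eigenvector matrix of $M\Sigma M'$, then $M=WD_0Z'$ for some $D_0\in\mathbb I_n$ [1, Corollary 1]. By (1),

$$\mathbb E\psi_f(W'MV)=\chi_A(D_0)\,\mathbb E\psi_f(Z'V).$$

A feature with a detectably nonzero mean therefore gives one linear equation over $\mathbb F_2$ for the signs.

There are two difficulties. First, useful sets $A$ may be exponentially rare. The attacker will use her records to sample them. Second, errors in the estimated axes can produce false equations, and one false equation can ruin Gaussian elimination. She will add noise to both covariance estimates, so that the errors in the two sets of axes have almost the same distribution. The symmetry between the two samples then makes a clear majority vote trustworthy.

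### 4.1 PCA Preliminaries

In this subsection, $\Lambda$ is diagonal with decreasing entries and gap at least $\gamma$.

**Lemma 4.** *Let $H$ be symmetric with $\|H\|\le\gamma/8$. Let $R$ be the eigenvector matrix of $\Lambda+H$ aligned with $I$. Its columns satisfy*

$$\|r_j-e_j\|\le\frac{2h_j}{\gamma}\le\frac14,\qquad\text{where } h_j^2=\sum_{i\ne j}\frac{H_{ij}^2}{(i-j)^2}.$$

*Proof.* By Weyl's inequality, the $j$th eigenvalue $\tilde\lambda_j$ satisfies $|\tilde\lambda_j-\lambda_i|\ge\frac78\gamma|i-j|$ for $i\ne j$. Write $r_j=\alpha e_j+w$ with $w\perp e_j$ and $0\le\alpha\le1$. For $i\ne j$, the eigenvector equation reads $(\tilde\lambda_j-\lambda_i)w_i=\alpha H_{ij}+(Hw)_i$. Thus $\|w\|\le8h_j/(7\gamma)+\|w\|/7$, which gives $\|w\|\le4h_j/(3\gamma)$. Finally, $\|r_j-e_j\|\le\sqrt2\|w\|$ and $h_j\le\|H\|$. ∎

**Lemma 5.** *Let $\hat\Sigma$ be the sample covariance, with divisor $N$, of $N$ copies of $V$, and let $\ell\ge1$. With probability at least $1-2e^{-\ell}$, we have $\|\hat\Sigma-\Sigma\|_F\le8\sqrt{\ell/N}$. If this bound is at most $\gamma/8$, then on that event aligned eigenvector matrices satisfy $\|\hat Z-Z\|\le16\sqrt{\ell/N}/\gamma$.*

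*Proof.* An average of $N$ independent copies of a vector of norm at most one has expected distance at most $N^{-1/2}$ from its mean. By the bounded differences inequality, the distance exceeds $(1+\sqrt{2\ell})/\sqrt N$ with probability at most $e^{-\ell}$. Apply this to $V$, and to $VV'$ in the Frobenius norm. The covariance error is then at most $3(1+\sqrt{2\ell})/\sqrt N\le8\sqrt{\ell/N}$. Lemma 4 gives $\|\hat Z-Z\|_F\le2\|\hat\Sigma-\Sigma\|_F/\gamma$. ∎

By *noise of size $s$* we mean $G=s(\Gamma+\Gamma')/2$, where $\Gamma$ has independent standard normal entries. This is an isotropic Gaussian on the symmetric matrices, with variance $s^2$ in each direction of unit Frobenius norm. Its law is invariant under orthogonal conjugation.

**Lemma 6.** *Let $0<s\le2^{-12}\gamma/\sqrt n$, and fix a symmetric $\hat\Sigma$ with $\|\hat\Sigma-Z\Lambda Z'\|_F\le s/100$. Let $\hat Z$ be its eigenvector matrix aligned with $Z$. Let $\tilde Z$ be the eigenvector matrix of $\hat\Sigma+G$ aligned with $\hat Z$. There is a random $R\in\mathbb O_n$, whose law depends only on $\Lambda$ and $s$, such that:*

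1. *the laws of $\tilde Z$ and $ZR$ are within total variation distance $1/100$;*
2. *$DRD$ has the law of $R$ for every $D\in\mathbb I_n$;*
3. *$\mathbb E\|R'x-x\|\le3s/\gamma$ whenever $\|x\|\le1$.*

*Proof.* If $\|G\|\le\gamma/8$, let $R$ be the eigenvector matrix of $\Lambda+G$ aligned with $I$. Otherwise let $R=I$. Since $\mathbb E\|\Gamma\|\le2\sqrt n$ [6, Sec. 7.3], the second case has probability at most $16s\sqrt n/\gamma\le1/256$.

By Pinsker's inequality, $\hat\Sigma+G$ is within total variation distance $1/200$ of $Z\Lambda Z'+G$, which has the law of $Z(\Lambda+G)Z'$. When $\|G\|\le\gamma/8$, the columns of $ZR$ and of $\hat Z$ are within $1/4$ of those of $Z$. So $ZR$ is then the eigenvector matrix of $Z(\Lambda+G)Z'$ aligned with $\hat Z$. This proves part 1.

Part 2 holds because replacing $G$ by $DGD$ replaces $R$ by $DRD$. It implies that $\mathbb ER$ is diagonal. Hence, by Lemma 4,

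$$\mathbb E\|R'x-x\|^2=\sum_jx_j^2(2-2\mathbb ER_{jj})=\sum_jx_j^2\,\mathbb E\|r_j-e_j\|^2\le\frac4{\gamma^2}\cdot\frac{s^2}2\cdot\frac{\pi^2}3<\frac{9s^2}{\gamma^2}.\qquad∎$$

### 4.2 Attack Algorithm

Define

$$N=\lfloor\min(m,p)/2\rfloor,\quad\ell=\ln(9/\beta),\quad s=800\sqrt{\ell/N},\quad K=\lceil\log_2(1/s)\rceil,$$

$$T_k=\left\lceil\frac{K\ell}{2^ks}\right\rceil\ \ (1\le k\le K),\qquad T=\sum_kT_k,\qquad L=\lceil50(\ell+\ln T)\rceil.$$

A column is *fresh* if it has not yet been used.

---

**Algorithm 4.2.1** Parity-Based Attack

**Inputs:** $S$, $Y$ and $\beta$. Neither $\gamma$ nor $\delta$ is needed.

**Outputs:** Estimates $\hat M$ and $\hat X$.

**Assumptions:** Those of Theorem 2.

1. From the first $N$ columns of $S$ and of $Y$, compute sample covariances $\hat\Sigma_S,\hat\Sigma_Y$ and eigenvector matrices $\hat Z,\hat W$.
2. For each $k\le K$, draw $T_k$ independent features *of level $k$*, each as follows.
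   - Take a fresh column $v$ of $S$ and put $u=\hat Z'v$.
   - Draw $\omega=r\vartheta$, where $\vartheta$ is uniform and $r$ has density $\frac12\min(1,r^{-2})$.
   - Put each $i$ in $A$ independently with probability $\sin^2(\omega_iu_i)$, conditioned on $A\neq\emptyset$. If all these probabilities vanish, take $A=\{1\}$.
3. Hold $L$ independent rounds of voting. In each round:
   - Add new noise of size $s$ to $\hat\Sigma_S$, and compute the eigenvector matrix $\tilde Z$ aligned with $\hat Z$.
   - Take $32\cdot2^K$ fresh columns $v_j$ of $S$. The $S$-vote of a level $k$ feature $f$ is $\operatorname{sgn}\sum_{j\le32\cdot2^k}\psi_f(\tilde Z'v_j)$, where $\operatorname{sgn}0=0$.
   - Compute the $Y$-votes in the same way from $\hat\Sigma_Y$, $\hat W$ and fresh columns of $Y$.
4. *Accept* a feature $(\omega,A)$ if its average $S$-vote and average $Y$-vote both have absolute value at least $1/2$. For each accepted feature, require $\chi_A(\hat D)$ to equal the sign of the product of the two averages. Find a solution $\hat D\in\mathbb I_n$ by elimination over $\mathbb F_2$, or report failure.
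5. Return $\hat M=\hat W\hat D\hat Z'$ and $\hat X=\hat M'Y$.

---

We charge unit cost for real arithmetic, elementary functions and scalar random draws. As in [1], an eigendecomposition costs $O(n^3)$. The conditioning in step 2 takes $O(n)$ operations: draw the least element of $A$ first, then the later elements independently.

### 4.3 Effectiveness

We prove a guarantee that also covers distributions with symmetries.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\|V\|\le1$, let $V$ have gap at least $\gamma>0$, and let $0<\delta\le4/\sqrt n$ and $0<\beta\le1/8$. Suppose $\min(m,p)\ge C\ln(1/\beta)/(\gamma\delta)^2$. Then with probability at least $1-\beta$,*

$$\|\hat M-MZDZ'\|\le\frac{32}{\gamma}\sqrt{\frac\ell N}\le\frac\delta{100}$$

*for some $D\in\mathbb I_n$ with $\mathcal E(V,ZDZ'V)<\delta$. In particular, if $V\in\mathcal V(n,\gamma,\delta)$, then $D=I$ and every record is recovered with relative error at most $\delta/100$. The algorithm uses $O(n(n+\ell)(m+p))$ operations.*

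*Proof.* Choose $C$ so that $s\le2^{-14}\gamma\delta$. Since $\gamma\le4/n^2$ and $\delta\le4/\sqrt n$, this gives

$$s\le2^{-12}\gamma/\sqrt n,\qquad\delta\ge2^{12}n^2s,\qquad s\le2^{-10}/n^2.\tag{5}$$

**Resources.** We have $K\le1/s$, $2^K\le2/s$ and $T\le2K\ell/s$. Hence $\ln T\le\ell+2K$ and $L\le202K\ell$. Steps 2 and 3 use at most $T+64L/s\le12930\,\ell/s^2<N$ fresh columns from each input, so there are enough.

One round costs $O(n^3+n^2/s+n\sum_k2^kT_k)$, which is $O(n^2/s+nK^2\ell/s)$. Since $K^3=O(1/s)$, all rounds together cost $O(n^2N+n\ell N)$. The other steps cost $O(n^2(m+p))$.

**Axes.** By Lemma 5, except with probability $4e^{-\ell}$, both covariance errors are at most $s/100$. Condition on any such outcome of step 1. Choose the signs of the true eigenvector matrices $Z,W$ to align them with $\hat Z,\hat W$, and write $M=WD_0Z'$. Then

$$\|\hat Z-Z\|,\ \|\hat W-W\|\le\frac{s}{50\gamma}.\tag{6}$$

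Put $U=Z'V$ and $\hat U=\hat Z'V$. Let $R$ be as in Lemma 6, independent of the records.

**Every accepted equation is true.** Condition also on the features drawn in step 2. Define *ideal* votes by replacing $\tilde Z$ with $ZR$, and its counterpart for $Y$ with $WR$.

An ideal $S$-vote is computed from vectors $R'U_j$, where the $U_j$ are independent copies of $U$. An ideal $Y$-vote is computed from vectors

$$R'D_0U_j=D_0(D_0RD_0)'U_j.$$

By Lemma 6(2), these have the joint law of the vectors $D_0R'U_j$. Thus, if the ideal $S$-vote of a feature has mean $\nu$, its ideal $Y$-vote has mean exactly $\chi_A(D_0)\nu$.

By Lemma 6(1), the means of the actual votes are within $0.02$ of the ideal means. The rounds are independent. By Hoeffding's inequality, except with probability $4Te^{-L/50}\le4e^{-\ell}$, all $2T$ average votes are within $0.22$ of their ideal means. On this event:

- An average of absolute value at least $1/2$ has the sign of its ideal mean. So $D_0$ satisfies every accepted equation.
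- Every drawn feature with $|\nu|\ge3/4$ is accepted.

**A sufficient condition for acceptance.** For any feature $f$, define

$$a_f=\mathbb E\psi_f(\hat U),\qquad q_f=\mathbb E\psi_f(\hat U)^2,\qquad d_f=\mathbb E\big(\psi_f(R'U)-\psi_f(\hat U)\big)^2.$$

Let $\rho_f=a_f^2/q_f\in[0,1]$, with $\rho_f=0$ if $q_f=0$. Suppose $f$ has level $k$ and

$$d_f\le a_f^2/32,\qquad\rho_f\ge2^{-k}.\tag{7}$$

With $b=32\cdot2^k$, comparison with the average of $\psi_f(\hat U_j)$ gives

$$\mathbb E\Big(\frac1b\sum_{j\le b}\psi_f(R'U_j)-a_f\Big)^2\le2d_f+\frac{2q_f}b\le\frac{a_f^2}8.$$

By Markov's inequality, the ideal vote equals $\operatorname{sgn}a_f\ne0$ with probability at least $7/8$. Hence $|\nu|\ge3/4$.

**Enough useful features are drawn.** We now consider the randomness of step 2. Fix $D$ with $\mathcal E(U,DU)\ge\delta$. Lemma 1 and (6) give $\mathcal E(U,\hat U)\le\delta/400$. The triangle inequality for $\sqrt{\mathcal E}$ then gives $\mathcal E(\hat U,D\hat U)\ge\delta/2$. By Lemma 1 and (1),

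$$\int_{\chi_A(D)=-1}a_f^2\,d\mu\ge\delta/8.$$

On the other hand, Lemma 1, Lemma 6(3) and (6) give

$$\int d_f\,d\mu=2\mathbb E\|R'U-\hat U\|\le7s/\gamma\le\delta/512.$$

Let $\mathcal G$ be the set of features with $\chi_A(D)=-1$ and $d_f\le a_f^2/32$. Features violating the second condition contribute at most $\delta/16$ to the integral of $a_f^2$. Therefore

$$\int_{\mathcal G}a_f^2\,d\mu\ge\delta/16.\tag{8}$$

Given $\omega$ and $u$, step 2 chooses a nonempty $A$ with probability at least $\psi_{\omega,A}(u)^2/\min(1,r^2)$. This is because its unconditioned probability is $\psi_{\omega,A}(u)^2$, while the event $A\ne\emptyset$ has probability at most $\min(1,\sum_i\omega_i^2u_i^2)\le\min(1,r^2)$.

The density of $\omega$ relative to $\kappa r^{-2}dr\,d\vartheta$ is $\min(1,r^2)/(2\kappa)$. Averaging over $u$, a drawn feature has density at least $q_f/(2\sqrt n)$ relative to $\mu$ on $\{A\ne\emptyset\}$, a set that contains $\mathcal G$. By (8) and (5), a drawn feature satisfies

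$$\mathbb E[\rho_f\mathbf 1_{\mathcal G}(f)]\ge\frac{\delta}{32\sqrt n}\ge128ns.$$

Let $\pi_k=\Pr(f\in\mathcal G,\ \rho_f\ge2^{-k})$. Since

$$\rho_f\le s+\sum_{k=1}^K2^{1-k}\mathbf 1[\rho_f\ge2^{-k}],$$

some $k$ has $\pi_k\ge63\cdot2^kns/K$, and so $\pi_kT_k\ge63n\ell$. Thus, except with probability $e^{-63n\ell}$, some drawn feature satisfies both (7) and $\chi_A(D)=-1$. By a union bound, this holds for all such $D$ at once, except with probability $2^ne^{-63n\ell}\le e^{-\ell}$.

**Conclusion.** The total failure probability is at most $9e^{-\ell}=\beta$. Otherwise the system in step 4 has the solution $D_0$. For any solution $\hat D$, the matrix $D=D_0\hat D$ has $\chi_A(D)=1$ on every accepted feature. By the preceding two parts, this forces $\mathcal E(V,ZDZ'V)=\mathcal E(U,DU)<\delta$. Finally, $W\hat DZ'=MZDZ'$, and (6) gives $\|\hat M-W\hat DZ'\|\le s/(25\gamma)$, which is the stated bound. ∎

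**Corollary 1.** *Assume (4) and $0<\beta\le1/8$. The least value of $\min(m,p)$ that permits a $1/3$-privacy breach with probability $1-\beta$ throughout $\mathcal V(n,\gamma,\delta)$ is $\Theta(\ln(1/\beta)/(\gamma\delta)^2)$, with absolute constants. For $\beta\ge2^{-n}$, this order is attained with $O(n^2(m+p))$ operations.*

## 5 Asymmetry That No Efficient Attack Can Use

The search in [1] allows any similarity function. It is natural to ask whether it can be avoided whenever some similarity function would succeed. We show that it cannot, under a standard assumption. In this section, algorithms work in the ordinary bit model and read their inputs to polynomial precision.

**Learning parity with noise (LPN)** [7]. Let $D\in\mathbb I_n$ be uniform. Consider polynomially many independent pairs $(A,\chi_A(D)e)$, where $A$ is a uniform subset and $e$ is an independent sign equal to $-1$ with probability $1/4$. The assumption is that no randomized polynomial time algorithm distinguishes these, with non-negligible advantage, from pairs with independent uniform labels.

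**Theorem 3.** *For all large $n$ there is an explicit $V$ in the unit ball, known to the attacker, such that:*

1. *its gap is at least $1/(8n^2)$, and every mirror image is at total variation distance at least $1/5$ from $V$;*
2. *from $m=\Theta(n^5)$ released records, PCA followed by a search over $\mathbb I_n$ recovers $X$ exactly with probability at least $0.9$;*
3. *under LPN, for any polynomial $m,p$ and uniform $M\in\mathbb I_n$, every polynomial time attack has negligible probability of a $1/3$-privacy breach.*

*Proof.* Draw $A$ and $e$ as above. If $|A|\ge3$, draw $\sigma\in\{\pm1\}^n$ uniformly subject to $\prod_{i\in A}\sigma_i=e$. Otherwise draw $\sigma$ uniformly. Put

$$V_i=c_i\left(1+\tfrac14\mathbf 1[i\in A]\right)\sigma_i,\qquad c_i=\sqrt{\frac{5n-i}{8n^2}}.$$

Then $1/(2n)\le V_i^2\le1/n$. Given $A$, the signs are uniform and pairwise independent. So $\Sigma=\frac{41}{32}\operatorname{diag}(c_i^2)$, which gives the gap.

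A record's magnitudes determine $A$. Say that the record *passes* if its signs on $A$ have product one. Then $V$ passes with probability $3/4-o(1)$. For $D\ne I$, the vector $DV$ passes with probability $1/2+o(1)$, uniformly in $D$. This proves part 1.

By Lemma 5, $O(n^5)$ records give $\|\hat W-W\|\le1/(20\sqrt n)$ with probability $0.99$. The possible values of each coordinate are more than $1/(6\sqrt n)$ apart, so rounding $\hat W'Y$ gives $D_0X$ exactly. Choose the sign matrix that makes the most records pass. By Hoeffding's inequality and a union bound over $\mathbb I_n$, the choice is $D_0$ with probability $1-o(1)$. This proves part 2.

For part 3, suppose an attack succeeds with probability $\alpha$. Convert each given pair $(A,z)$ into a record by the construction above, with $z$ in place of $e$. Pairs with secret $D$ become copies of $DV$. Run the attack on these records, generating $S$ ourselves. From its output $(j,\hat x)$, estimate $D_{ii}$ by the sign of $\hat x_i(y_j)_i$, breaking ties arbitrarily. Each wrong sign contributes at least $1/(2n)$ to $\|\hat x-x_j\|^2$. A breach therefore gives an estimate with at most $2n/9$ wrong signs.

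Now draw a uniform $D_1\in\mathbb I_n$. Repeat on new pairs whose labels have been multiplied by $\chi_A(D_1)$. Accept if the product of the two estimates differs from $D_1$ in at most $4n/9$ places.

For LPN pairs, the two secrets $D$ and $DD_1$ are independent and uniform, so we accept with probability at least $\alpha^2$. For uniform labels, the two estimates are jointly independent of $D_1$, so Hoeffding's inequality bounds the acceptance probability by $e^{-n/162}$. Hence $\alpha$ is negligible. ∎

## 6 Related Work

**Attacks on distance preserving perturbation:** The model, the reduction to signs and the use of the energy test come from [1]. Giannella, Liu and Kargupta [8] analyze attackers who know actual private records. Guo and Wu [9] combine known records with independent component analysis. We know of no earlier matching sample bounds for the known sample attack, and no polynomial time guarantee for it that assumes only bounded records, a gap and an energy margin.

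**Eigenvector signs:** Leighton and Miller [10] resolved eigenvector signs in polynomial time for graphs with simple spectrum. Hordan, Dym and Seppelt [11] give a complete canonicalization by partition refinement and linear equations over $\mathbb F_2$. These methods match rows that agree up to signs and order, which two independent samples need not contain. Hagemeyer [12] studies symmetries of distributions with distinct covariance eigenvalues, using one-dimensional statistics and recursive conditioning. He notes that the conditioning loses a factor equal to the size of the symmetry group, and that errors in the estimated axes are a central difficulty.

**Unpaired alignment:** Joshi *et al.* [13] approximately minimize kernel distance over rigid motions in fixed dimension. Syrota *et al.* [14] prove identifiability and consistency for asymmetric distributions in a more general manifold setting. For independent samples, their guarantee concerns global minimizers and gives no rate.

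**Fourier sampling:** Collecting random parity constraints to find a hidden symmetry is the idea of Simon's quantum algorithm [15] and its extensions to quantum states with a margin [16, 17]. Step 2 is a classical analogue. It draws on sampling by squared amplitudes, as in Van den Nest [18], and on the random Fourier features of Rahimi and Recht [19].

**Noise in PCA and in parities:** Adding Gaussian noise to a covariance matrix is a mechanism from differential privacy [20]. Mangoubi and Vishnoi [21] bound its error through inverse squared eigenvalue gaps. Here the attacker uses the mechanism to mask her own estimation error. Encoding noisy parities in a distribution, as in Section 5, goes back to Kearns *et al.* [22].

## 7 Conclusions

For bounded records with gap $\gamma$ and energy margin $\delta$ in the range (4), the known sample attack can be improved to $O(\log(1/\beta)/(\gamma\delta)^2)$ records on each side, and in the worst case no further. At that sample size the exponential search is unnecessary, so a data owner should not count it as protection. Under LPN, computational protection remains possible for some distributions whose mirror images are far apart in total variation.

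Our constants are large, and we have not tested the algorithm experimentally. The distribution in Section 3 consists of tight clusters, and smoother distributions may need far fewer records. Finding the corresponding rates, and treating repeated eigenvalues, are natural next questions.
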